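# A short convergence proof for the analytic center cutting plane method for pseudomonotone⁺ variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goffin, Marcotte and Zhu (1997) proved that the analytic center cutting plane method, applied to a pseudomonotone⁺ variational inequality, either stops at a solution or has a solution as a cluster point. We give a short proof, for continuous maps on full-dimensional polytopes and approximate centers of any fixed tolerance $\eta<1$, that needs only scalar inequalities and compactness.

*Keywords:* Variational inequalities; Analytic centers; Cutting planes; Generalized monotonicity

## 1. Introduction

Although the convergence theorem of Goffin, Marcotte and Zhu [6, Theorem 1] is a qualitative statement, its proof rests on a complexity bound of Goffin, Luo and Ye [4, 5], and extensions such as [13] inherit this dependence. The proofs of that bound known to us (see also [1, 7]) measure each cut in the norm given by the Hessian of the logarithmic barrier. They compare the Hessian with an auxiliary matrix, and then control that matrix by a determinant and trace estimate that goes back to Nesterov [11].

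In this paper, we prove the convergence theorem without these steps. By compactness, every late cut nearly repeats an earlier one. We show that such a cut multiplies the maximal product of the slacks by a small factor, so that this product decays faster than any geometric sequence. Hence a solution cannot satisfy all the cuts with a uniform margin, and the theorem follows. The argument needs no Lipschitz condition. It also applies directly to any full-dimensional polytope, whereas the proof in [6] is written for the cube.

Several ingredients are borrowed. Bounding the product of the slacks from above and below is the strategy of [4, 5, 12]. Compactness arguments for cutting planes go back to Cheney and Goldstein [2] and Kelley [9]. The function $t\exp(1-t)$ is the one in Pólya's proof of the arithmetic–geometric mean inequality, and pseudomonotonicity⁺ is used as in [6]. The step that we have not found elsewhere is Lemma 1, which compares a cut with its nearest predecessor.

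Section 2 fixes the notation. Section 3 proves the convergence theorem and then, as a supplement not needed for it, rederives the iteration bound of [6] for pseudo-co-coercive maps. The supplement does use the classical determinant estimate, and it recovers the original constants on the cube when $\eta\le 1/8$. Section 4 records two extensions.

## 2. Basic notions and notation

Let
$$C=\{x\in\mathbb R^n \mid s_j(x)\ge 0,\ j=-m,\dots,-1\},\qquad s_j(x)=b_j-a_j^Tx,\quad a_j\neq 0,$$
be a bounded polyhedron with nonempty interior and diameter $d$. Nonnegative indices are reserved for cuts. Let $F:C\to\mathbb R^n$ be continuous, and put $M=\max_{x\in C}\|F(x)\|$.

The gap at $x\in C$ is
$$g(x)=\max_{z\in C}F(x)^T(x-z)\ge 0 .$$
The point $x$ *solves* $\mathrm{VI}(F,C)$ if $g(x)=0$, and is an *$\varepsilon$-solution* if $g(x)\le\varepsilon$. A variational inequality with a continuous map on a nonempty compact convex subset of $\mathbb R^n$ has a solution [10]. We fix one solution $x^*$ and set
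$$\phi(x)=F(x)^T(x-x^*).$$
For $x,z\in C$, the inequality $F(x^*)^T(x^*-z)\le0$ gives $F(x)^T(x-z)\le\phi(x)+(F(x)-F(x^*))^T(x^*-z)$. Therefore
$$g(x)\le \phi(x)+d\,\|F(x)-F(x^*)\|. \tag{1}$$

Consider the pairs $x,z\in C$ with $F(z)^T(x-z)\ge0$. The map $F$ is

- *pseudomonotone* if $F(x)^T(x-z)\ge 0$ for all such pairs;
- *pseudomonotone⁺* if, in addition, $F(x)^T(x-z)=0$ for such a pair implies $F(x)=F(z)$;
- *pseudo-co-coercive* with modulus $\alpha>0$ if $F(x)^T(x-z)\ge\alpha\|F(x)-F(z)\|^2$ for all such pairs.

The choice $z=x^*$ is admissible for every $x\in C$. By (1), a pseudomonotone⁺ map therefore satisfies
$$\phi\ge0\text{ on }C,\quad\text{and every zero of }\phi\text{ solves }\mathrm{VI}(F,C). \tag{2}$$

## 3. Convergence of the method based on analytic centers

Fix $\eta\in[0,1)$. After $k$ cuts $s_j(x)=b_j-a_j^Tx$, $0\le j<k$, the localization set is
$$C^k=\{x\mid s_j(x)\ge0\text{ for all }j<k\}.$$
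Here and below, "$j<k$" includes the negative indices. As in [6], an *approximate analytic center* of $C^k$ is a point $x^k$, with $s_j(x^k)>0$ for all $j<k$, for which there are multipliers $y_j$ (depending on $k$) such that
$$\sum_{j<k}y_ja_j=0,\qquad \sum_{j<k}\bigl(y_js_j(x^k)-1\bigr)^2\le\eta^2. \tag{3}$$

**Algorithm 1** (Goffin, Marcotte and Zhu [6])

*Step 0.* Set $k=0$.

*Step 1.* Choose any approximate analytic center $x^k$ of $C^k$.

*Step 2.* If $g(x^k)=0$, stop.

*Step 3.* Add the cut $s_k(x)=F(x^k)^T(x^k-x)$, replace $k$ by $k+1$, and go to Step 1.

At Step 3 we have $F(x^k)\ne0$, and the cutting plane passes through an interior point of $C^k$. Thus $C^{k+1}$ again has nonempty interior. Define
$$p_k(x)=\prod_{j<k}s_j(x),\qquad P_k=\max_{x\in C^k}p_k(x)>0 .$$
The maximizer is the exact analytic center. It satisfies (3) with multipliers equal to the reciprocals of its slacks, so Step 1 can always be carried out.

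For $k\ge1$, the distance from the cut $s_k$ to its nearest predecessor is
$$\delta_k=\min_{0\le i<k}\ \max_{x\in C}|s_k(x)-s_i(x)|.$$
The convergence proof needs one preliminary result.

**Lemma 1.** *Let $K=\exp\bigl(\eta^2/(1-\eta)\bigr)$. For every cut $s_k$ with $k\ge1$,*
$$P_{k+1}\le \frac{3K}{1-\eta}\,\delta_k\,P_k .$$

**Proof.** Let $h(t)=t\exp(1-t)$. For $t\ge0$ we have $0\le h(t)\le1$ and $t\,h(t)\le4\exp(-1)<2$.

Fix $x\in C^{k+1}$ and put $w_j=y_js_j(x^k)$ and $u_j=y_js_j(x)$ for $j<k$. By (3), $w_j\ge1-\eta$, so $y_j>0$ and $u_j\ge0$. Also by (3), $\sum u_j=\sum w_j$. From $\ln t\ge1-1/t$ we get $-\ln h(w_j)\le(w_j-1)^2/w_j$, and so $\prod h(w_j)\ge1/K$. Consequently
$$p_k(x)=p_k(x^k)\prod_{j<k}\frac{u_j}{w_j}=p_k(x^k)\prod_{j<k}\frac{h(u_j)}{h(w_j)}\le KP_k\prod_{j<k}h(u_j). \tag{4}$$

Let $i$ attain the minimum that defines $\delta_k$. Since $s_k(x^k)=0$, we have $s_i(x^k)\le\delta_k$. Hence
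$$0\le s_k(x)\le\delta_k+s_i(x)=\delta_k+\frac{u_i}{w_i}\,s_i(x^k)\le\frac{\delta_k(1+u_i)}{1-\eta}.$$
Multiply this by (4), and bound every factor $h(u_j)$ with $j\ne i$ by one:
$$p_{k+1}(x)\le\frac{K\delta_kP_k}{1-\eta}\,(1+u_i)h(u_i)\le\frac{3K}{1-\eta}\,\delta_kP_k.\qquad\square$$

**Theorem 1.** *Let $F$ be continuous and pseudomonotone⁺ on the full-dimensional polytope $C$, and let $0\le\eta<1$. Then either Algorithm 1 stops at a solution of $\mathrm{VI}(F,C)$, or some subsequence of $\{x^k\}$ converges to a solution.*

**Proof.** The algorithm stops only at a solution, so suppose that it never stops.

First, $\delta_k\to0$. Otherwise $\delta_k\ge\theta>0$ for infinitely many $k$, and the corresponding cuts are pairwise at least $\theta$ apart in the maximum norm on $C$. This is impossible, since $x^k$ converges along a subsequence of these indices, and then $s_k$ converges uniformly on $C$. Lemma 1 now gives $P_{k+1}/P_k\to0$, whence
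$$P_k/c^k\to0\quad\text{for every }c>0. \tag{5}$$

No iterate is a solution, so the numbers $s_k(x^*)=\phi(x^k)$ are positive by (2). Suppose that they are all at least $2c$, for some $c>0$. Choose $z$ in the interior of $C$ with $M\|z-x^*\|\le c$. Then $s_k(z)\ge c$ for all $k\ge0$. Thus $z\in C^k$ and $P_k\ge p_0(z)\,c^k$ for all $k$, with $p_0(z)>0$. This contradicts (5).

Therefore $\phi(x^k)\to0$ along a subsequence. A further subsequence converges to a point $\bar x\in C$, and $\phi(\bar x)=0$ by continuity. By (2), $\bar x$ is a solution. $\square$

The proof of the main theorem is now complete. The rest of this section supplements it with an iteration bound. Following [6], let **Algorithm 1a** be Algorithm 1 with the stopping test $g(x^k)\le\varepsilon$.

**Assumption 1** (for Lemma 2 and Theorem 2 only). The $m$ inequalities that define $C$ include the $2n$ inequalities $0\le x_i\le1$.

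From here to the end of the section, we scale all constraints and cuts so that $\|a_j\|=1$. The multipliers in (3) absorb the scaling, so the iterates are unchanged and (4) holds for the scaled slacks. Put
$$\omega=P_0^{1/m},\qquad \gamma=K\,\frac{1+\eta}{1-\eta}.$$
The next lemma is a version of the bound of [4, 5], and its proof follows their method and that of [11].

**Lemma 2.** *Under Assumption 1, if $C^k$ contains a ball of radius $\rho>0$, then*
$$(m+k)\rho^2\le m\omega^2+\frac98\,\gamma^2n^2\ln\Bigl(1+\frac{k}{8n^2}\Bigr). \tag{6}$$

**Proof.** Define $G_l=8I+\frac1n\sum_{0\le j<l}a_ja_j^T$ for $0\le l\le k$. For $0\le l<k$, let $r_l=(a_l^TG_l^{-1}a_l)^{1/2}$, so that $r_l^2\le1/8$.

Fix $0\le l<k$ and let $x$ maximize $p_{l+1}$ on $C^{l+1}$. Define $u_j,w_j>0$ as in Lemma 1, with $l$ in place of $k$. Put $v=x^l-x$ and $\tau=\bigl(\sum_{j<l}(u_j-1)^2\bigr)^{1/2}$. We have $t^{-2}+(1-t)^{-2}\ge8$ on $(0,1)$, and $s_j(x^l)=a_j^T(x^j-x^l)\le\sqrt n$ for $0\le j<l$. Applying these bounds to the box constraints and to the cuts, respectively, gives
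$$v^TG_lv\le\sum_{j<l}\Bigl(\frac{a_j^Tv}{s_j(x^l)}\Bigr)^2=\sum_{j<l}\Bigl(\frac{u_j-w_j}{w_j}\Bigr)^2\le\Bigl(\frac{\tau+\eta}{1-\eta}\Bigr)^2 .$$
By the Cauchy–Schwarz inequality, $s_l(x)=a_l^Tv\le r_l(\tau+\eta)/(1-\eta)$.

For $t>-1$,
$$-\ln h(1+t)=t^2\int_0^1\frac{\sigma\,d\sigma}{1+\sigma t},$$
and the integral decreases with $t$. Since $u_j-1\le\tau$, summation over $j$ yields $\prod h(u_j)\le h(1+\tau)=(1+\tau)\exp(-\tau)$. Moreover $\tau h(1+\tau)\le1$, because $\exp(\tau)-\tau-\tau^2\ge1-\tau^2/2+\tau^3/6\ge1/3$. Thus (4) gives
$$P_{l+1}\le KP_l\,r_l\,\frac{(\tau+\eta)\,h(1+\tau)}{1-\eta}\le\gamma r_lP_l .$$
Every slack is at least $\rho$ at the center of the ball, so $\rho^{m+k}\le P_k\le\omega^m\prod_{l=0}^{k-1}(\gamma r_l)$. Squaring and applying the arithmetic–geometric mean inequality, we obtain
$$(m+k)\rho^2\le m\omega^2+\gamma^2\sum_{l=0}^{k-1}r_l^2 .$$

Finally, $\det G_{l+1}=(1+r_l^2/n)\det G_l$ and $\det G_k\le(\operatorname{tr}G_k/n)^n=(8+k/n^2)^n$. Since $t\le\frac98\ln(1+t)$ on $[0,1/8]$,
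$$\sum_{l=0}^{k-1}r_l^2\le\frac98\,n\ln\frac{\det G_k}{\det G_0}\le\frac98\,n^2\ln\Bigl(1+\frac k{8n^2}\Bigr).\qquad\square$$

**Theorem 2.** *Let Assumption 1 hold, and let $F$ be continuous and pseudo-co-coercive on $C$ with modulus $\alpha$. Let $\varepsilon'>0$ and $\varepsilon=\varepsilon'+d\sqrt{\varepsilon'/\alpha}$. Let $\rho>0$ be the radius of a ball contained in*
$$D=\{x\in C\mid M\|x-x^*\|\le\varepsilon'\},$$
*and let $k(\rho)$ be the least positive integer $k$ that violates (6). Then Algorithm 1a finds an $\varepsilon$-solution within $k(\rho)$ iterations.*

**Proof.** The integer $k(\rho)$ exists because the right side of (6) is $o(k)$. By (1) and pseudo-co-coercivity, $g\le\phi+d\sqrt{\phi/\alpha}$ on $C$. A cut is therefore made at $x^l$ only if $\phi(x^l)>\varepsilon'$. In that case every $x\in D$ satisfies
$$F(x^l)^T(x^l-x)\ge\phi(x^l)-M\|x-x^*\|>0 .$$
So every localization set contains $D$. By Lemma 2, fewer than $k(\rho)$ cuts are made. $\square$

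**Remark 1.** For the cube, $m=2n$ and $\omega=1/2$. If $\eta\le1/8$, then $\gamma\le\frac97\exp(1/56)<\frac43$, and (6) implies
$$\rho^2\le\frac n{2n+k}\Bigl(\frac12+2n\ln\Bigl(1+\frac k{8n^2}\Bigr)\Bigr),$$
which is the estimate used in [6]. For larger $\eta$ we obtain this estimate only with $\frac98\gamma^2n$ in place of the coefficient $2n$ of the logarithm.

**Remark 2.** In [6, Theorem 2], the ball must lie within distance $\varepsilon'/(M+Ld)$ of $x^*$, where $L$ is a Lipschitz constant of $F$. Every such ball in $C$ lies in $D$, and Theorem 2 does not require $L$ to exist.

## 4. Extensions

The proof of Theorem 1 uses only the continuity of $F$ and property (2). This property survives if the conclusion $F(x)=F(z)$ in the definition of pseudomonotonicity⁺ is weakened to $F(x)=\lambda F(z)$ for some $\lambda>0$. Indeed, $\phi(x)=0$ then gives $F(x)^T(x-z)=\lambda F(x^*)^T(x^*-z)\le0$ for all $z\in C$. The same proof thus covers continuous pseudomonotone$_*$ maps, whose suitability for cutting plane methods was shown in [3, 8].

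Lemma 1 uses nothing about the new affine cut except $s_k(x^k)\le0$. It therefore also holds for feasibility cuts and deep cuts, as long as the localization sets keep a nonempty interior. For any infinite sequence of such cuts with bounded coefficients, the first two steps in the proof of Theorem 1 show that $\inf_{k\ge0}s_k(x)\le0$ at every point $x\in C$.

## References

[1] S. Boyd, L. Vandenberghe and J. Skaf, "Analytic center cutting-plane method", notes for EE364b, Stanford University, 2008.

[2] E.W. Cheney and A.A. Goldstein, "Newton's method for convex programming and Tchebycheff approximation", *Numer. Math.* **1**, 253–268 (1959).

[3] J.-P. Crouzeix, P. Marcotte and D. Zhu, "Conditions ensuring the applicability of cutting-plane methods for solving variational inequalities", *Math. Programming* **88**, 521–539 (2000).

[4] J.-L. Goffin, Z.-Q. Luo and Y. Ye, "On the complexity of a column generation algorithm for convex or quasiconvex feasibility problems", in: W.W. Hager, D.W. Hearn and P.M. Pardalos (eds.), *Large Scale Optimization: State of the Art*, Kluwer, 1994, pp. 182–191.

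[5] J.-L. Goffin, Z.-Q. Luo and Y. Ye, "Complexity analysis of an interior cutting plane method for convex feasibility problems", *SIAM J. Optim.* **6**, 638–652 (1996).

[6] J.-L. Goffin, P. Marcotte and D. Zhu, "An analytic center cutting plane method for pseudomonotone variational inequalities", *Oper. Res. Lett.* **20**, 1–6 (1997).

[7] J.-L. Goffin and J.-P. Vial, "Convex nondifferentiable optimization: A survey focused on the analytic center cutting plane method", *Optim. Methods Softw.* **17**, 805–867 (2002).

[8] N. Hadjisavvas and S. Schaible, "Pseudomonotone$_*$ maps and the cutting plane property", *J. Global Optim.* **43**, 565–575 (2009).

[9] J.E. Kelley, "The cutting-plane method for solving convex programs", *J. Soc. Indust. Appl. Math.* **8**, 703–712 (1960).

[10] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.

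[11] Y. Nesterov, "Complexity estimates of some cutting plane methods based on the analytic barrier", *Math. Programming* **69**, 149–176 (1995).

[12] Y. Ye, "A potential reduction algorithm allowing column generation", *SIAM J. Optim.* **2**, 7–20 (1992).

[13] R. Zeng, "Analytic center cutting plane methods for variational inequalities over convex bodies", arXiv:1706.03707 (2017).
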